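# Optimal Mean-Field Rates and Non-Gaussian Fluctuations for the Jump-Modified MMD Gradient Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the size and the limiting law of the error in the particle approximation of the jump-modified MMD gradient flow with energy kernel $K(z)=-|z|^q$, $0<q<2$. From $N$ independent samples, the error is of order $N^{-1/2}$ in every dimension; the previous exponent decayed like $1/d$. When $d+q>2$, the rescaled error converges in law as a process in the MMD norm, under the hypotheses of the well-posedness theory alone. The limit is Gaussian for almost every initial density. At the target it is not Gaussian, for any target, spatial rate, and even proposal: exact samples of the target acquire a bias of order $N^{-1/2}$. For energy distance in odd dimensions $d\ge3$, with constant spatial rate, Gaussian proposals, and Gaussian or piecewise constant targets, the target is the only initial density with non-Gaussian fluctuations.

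## 1. Introduction

Gradient flows of maximum mean discrepancy (MMD) move a source distribution toward a target, and in practice they are run on finitely many particles. One reason to choose MMD is that $N$ independent samples approximate a measure to order $N^{-1/2}$ in this metric, whatever the dimension. For the energy kernels
$$K(z)=-|z|^q,\qquad 0<q<2,$$
the ordinary Wasserstein gradient flow preserves this accuracy [RSW26]. Desai, Liu, Roplekar, and Rosenzweig [DLRR26] added energy-decreasing jumps, which force convergence to the target. The exponent in their mean-field estimate, however, deteriorates with the dimension.

We ask what the jumps do to the sampling error. In particular, suppose the particles start as an exact sample of the target, where the continuum flow is at rest. Does the sample remain unbiased to leading order?

We prove that the jumps leave the size of the error unchanged but can change its law. A jump rate is the positive part of a potential difference, so it has a corner when that difference vanishes. Along almost every continuum solution such ties are negligible, and the fluctuations are Gaussian. At the target, every proposed jump is a tie. The positive part then turns centered sampling noise into a systematic drift of the same order.

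### 1.1. The jump-modified flow and its particle system

Let $\mathcal P_r$ be the probability measures on $\mathbb R^d$ with finite moment $\mathcal M_r(\nu)=\int|x|^r\,d\nu$, and write $\mathsf d_zg(x)=g(x)-g(x+z)$. Given a target $\mu$, a proposal density $\kappa$, and a spatial rate $\lambda$, the flow is
$$\partial_t\rho_t+\nabla\cdot(\rho_tv_t)=L_t^*\rho_t,\qquad f_t=K*(\rho_t-\mu),\qquad v_t=-\nabla f_t,\tag{1.1}$$
where
$$L_t\varphi(x)=-\int a_t(x,z)\,\mathsf d_z\varphi(x)\,\kappa(z)\,dz,\qquad a_t(x,z)=\lambda(x)[\mathsf d_zf_t(x)]_+.$$

The particles have empirical measure $\rho_t^N=N^{-1}\sum_i\delta_{X_i(t)}$. Between jumps,
$$\dot X_i=-\frac1N\sum_{j\ne i}\nabla K(X_i-X_j)+\nabla K*\mu(X_i).$$
Let $\mathcal N_i$ be independent Poisson measures of intensity $dt\,\kappa(z)\,dz\,du$, with $u>0$. At an atom $(t,z,u)$ of $\mathcal N_i$, particle $i$ moves by $z$ if $u\le a^N_{t-}(X_i(t-),z)$, where
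$$a_t^N(x,z)=\lambda(x)\Big[\mathsf d_z\big(K*(\rho_t^N-\mu)\big)(x)-\frac{|z|^q}N\Big]_+.$$
We work under the hypotheses of [DLRR26, Corollary 1.7].

**Assumption 1.1.** We have $d+q\ge2$ and $r\ge\max\{1,q\}$. The densities $\rho_0,\mu$ lie in $\mathcal P_r\cap L^p$, where $p>p_c:=d/(d+q-2)$ if $d+q>2$ and $p=\infty$ if $d=q=1$. The density $\kappa\in\mathcal P_{r+1}$ has full support, and $\lambda\in W^{1,\infty}$ is everywhere positive. The $X_i(0)$ are independent with law $\rho_0$, and independent of the Poisson measures.

The *comparison process* $Y_i$ starts at $X_i(0)$, follows $v_t$, and accepts an atom of the same $\mathcal N_i$ if $u\le a_t(Y_i(t-),z)$. The $Y_i$ are independent and identically distributed, and $Y_i(t)$ has law $\rho_t$ [DLRR26, Lemma 4.6]. Their empirical measure is denoted by $\bar\rho_t^N$.

### 1.2. The fluctuation field and ties

Let $\mathcal H$ be $\dot H^{(d+q)/2}(\mathbb R^d)$ modulo constants, the reproducing kernel Hilbert space of the MMD [RSW26, Remark 2.2]. It contains $C_c^\infty$ as a dense subspace. We normalize it so that $\Phi(x)=K(\cdot-x)-K$ satisfies $\langle\Phi(x),\varphi\rangle=\varphi(x)-\varphi(0)$. Writing $\|\cdot\|$ for its norm, we have
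$$\|\Phi(x)-\Phi(y)\|^2=2|x-y|^q,\qquad|\mathsf d_zg|\le\sqrt2\,\|g\|\,|z|^{q/2},\tag{1.2}$$
and $\operatorname{MMD}_q(\nu,\nu')^2=\frac12\|K*(\nu-\nu')\|^2$. The fluctuation fields are
$$G_t^N=\sqrt N\,K*(\rho_t^N-\rho_t),\qquad\xi_t^N=\sqrt N\,K*(\bar\rho_t^N-\rho_t).$$
Thus $\langle G_t^N,\varphi\rangle=\sqrt N\int\varphi\,d(\rho^N_t-\rho_t)$.

Fix $T>0$. By Lemma A.2, $\xi^N$ converges to the continuous centered Gaussian process $\xi$ with
$$\mathbb E\big[\langle\xi_s,\varphi\rangle\langle\xi_t,\psi\rangle\big]=\operatorname{Cov}\big(\varphi(Y_1(s)),\psi(Y_1(t))\big).$$
The response of the interacting system to this noise involves the directional derivative of the positive part,
$$\Xi(\alpha,b)=b\,\mathbf 1_{\{\alpha>0\}}+[b]_+\mathbf 1_{\{\alpha=0\}},$$
through the form
$$\mathfrak b_t(g,\psi)=\int\nabla g\cdot\nabla\psi\,d\rho_t+\iint\lambda\,\Xi(\mathsf d_zf_t,\mathsf d_zg)\,\mathsf d_z\psi\,\kappa(z)\,dz\,d\rho_t.\tag{1.3}$$
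This is linear in $g$ except for the contribution of the *tie set*
$$\mathcal T=\{(t,x,z):t\le T,\ f_t(x)=f_t(x+z)\}.$$
We call the solution *tie-free* if $\mathcal T$ is null for $dt\,\rho_t(dx)\,\kappa(z)\,dz$.

Finally, set $\mathcal L_s=v_s\cdot\nabla+L_s$. We write $P_{s,t}\varphi$ for the solution at time $s\le t$ of $(\partial_s+\mathcal L_s)\psi=0$, $\psi_t=\varphi$; see Lemma A.3.

### 1.3. Main results

Constants $C$ may depend on the data and on $T$, but never on $N$. We begin with the size of the error.

**Theorem 1.2 (Optimal mean-field rate).** *Under Assumption 1.1,*
$$\mathbb E\Big[\sup_{t\le T}\operatorname{MMD}_q(\rho_t^N,\rho_t)^2\Big]\le\frac CN,\qquad\mathbb E\Big[\sup_{t\le T}\big(1\wedge|X_1(t)-Y_1(t)|\big)\Big]\le\frac C{\sqrt N}.$$

For $d\ge3$, the corresponding bounds of [DLRR26] are $N^{-2r/(d(r+1))}$ and $N^{-r/(d(r+1))}$, the first with the supremum outside the expectation. Theorem 1.2 also improves the exponents for $d=1,2$. Its first order is attained at $t=0$, and its second by Theorem 1.4. The constant may depend on $d$.

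**Theorem 1.3 (Fluctuation limit).** *Assume in addition that $d+q>2$. Then $G^N$ converges in law in $D([0,T];\mathcal H)$ to the almost surely unique continuous solution $G$ of*
$$\langle G_t,\varphi\rangle=\langle\xi_t,\varphi\rangle-\int_0^t\mathfrak b_s(G_s,P_{s,t}\varphi)\,ds,\qquad t\le T,\quad\varphi\in\mathcal H.\tag{1.4}$$
*If the continuum solution is tie-free, then $G$ is a centered Gaussian process.*

No derivatives are lost in the convergence. In particular, $N\operatorname{MMD}_q(\rho_t^N,\rho_t)^2$ converges in law to $\frac12\|G_t\|^2$. The theorem covers every $d\ge2$, including the unbounded forces with $q<1$, although there is no diffusion. Compactness comes instead from a smoothing estimate for small displacements of independent points.

When $\rho_0=\mu$, we have $f_t=0$, $P_{s,t}=I$, and $\xi_t=\xi_0$. Equation (1.4) is then the gradient flow in $\mathcal H$, started at $\xi_0$, of the convex functional
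$$g\longmapsto\frac12\int|\nabla g|^2\,d\mu+\frac12\iint\lambda\,[\mathsf d_zg]_+^2\,\kappa(z)\,dz\,d\mu .$$
Set $k_{x,z}=K(\cdot-x)-K(\cdot-x-z)$ and $\sigma(x,z)=\operatorname{Var}_\mu(k_{x,z})^{1/2}$.

**Theorem 1.4 (Bias and non-Gaussian fluctuations at the target).** *Under the hypotheses of Theorem 1.3, let $\rho_0=\mu$ and let $\kappa$ be even. For $\varphi\in C_c^\infty$, as $t\downarrow0$,*
$$\lim_{N\to\infty}\sqrt N\Big(\mathbb E\varphi(X_1(t))-\int\varphi\,d\mu\Big)=-\frac{t}{\sqrt{2\pi}}B(\varphi)+O(t^2),\tag{1.5}$$
*where*
$$B(\varphi)=\frac12\iint\sigma(x,z)\,\mathsf d_z(\lambda\mu)(x)\,\mathsf d_z\varphi(x)\,\kappa(z)\,dz\,dx .$$
*There are $\varphi\in C_c^\infty$ and $t_0>0$ such that $B(\varphi)\ne0$ and $\langle G_t,\varphi\rangle$ is non-Gaussian for every $0<t<t_0$.*

The bias is a nonlocal diffusion from large to small values of $\lambda\mu$. No admissible spatial rate removes it, because $\lambda\mu$ is integrable and so cannot be constant.

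Our last result shows that this behavior is exceptional. Let $(\nu_k)$ enumerate the translates and dilates, with rational parameters, of a fixed probability density in $C_c^\infty$. Choose $\varepsilon_k>0$ with $\sum_k\varepsilon_k(1+\|\nu_k\|_{L^p}+\mathcal M_r(\nu_k))\le1$, and set
$$\rho_0^\theta=\rho_0+\sum_k\theta_k\pi_k,\qquad\pi_k=\varepsilon_k(\nu_k-\rho_0),\qquad\theta\in[0,1]^{\mathbb N}.$$

**Theorem 1.5 (Gaussian fluctuations away from the target).** *Assume the hypotheses of Theorem 1.3.*

*(i) For almost every $\theta$ in product Lebesgue measure, the solution from $\rho_0^\theta$ is tie-free.*

*(ii) Let $q=1$, let $d\ge3$ be odd, and let $r\ge2$. Suppose that $\lambda$ is constant, $\kappa$ is a centered Gaussian, and the density $\mu$ is Gaussian or takes countably many values. Then the solution is tie-free for every $\rho_0\ne\mu$. Consequently, $G$ is Gaussian if and only if $\rho_0\ne\mu$.*

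Since the $\varepsilon_k$ may be arbitrarily small, every admissible initial density is a limit in $L^1\cap L^p$ of densities with Gaussian fluctuations.

### 1.4. Prior and related work

The closest work is [DLRR26]. We use its constructions, its modulated-energy inequality, and its coupling inequality. These build on [Ser20, RSW26] and on the common-noise coupling of [ADF18]. Its Proposition B.4 shows that the jump term cannot be bounded by a multiple of the modulated energy plus $N^{-1}$. That term is therefore estimated there through a Bony decomposition [Bon81] and the bounded-Lipschitz distance, whose sampling rate depends on $d$. We use a form of the same decomposition. The new observation is that its Lipschitz part depends linearly on an element of a Hilbert space, so only a Hilbert-valued sample mean must be estimated. For other uses of Hilbertian test classes in dimension-free rates, see [HHL23].

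Gaussian fluctuations for regular mean-field systems are classical [BH77, ST85, FM97]. For singular interactions with diffusion, see [WZZ23, DGR26, Kin26]. The last of these also describes a result of Rosenzweig for deterministic Riesz systems, and produces a non-Gaussian term from a common perturbation of the particles. Duerinckx and Jabin [DJ26] treat fluctuations for singular forces by duality. These works do not cover the present jump rates. Here the initial data are independent, and the dynamics creates the non-Gaussian law.

In finite dimensions, it is known that corners in the rates lead to nonlinear fluctuation limits, notably in queueing theory [HW81, MMR98]; see also the directional delta method of [Sha91]. For smooth coefficients, the weak error is of order $N^{-1}$ [Gas17, CST22], in contrast with (1.5). Lemma 3.1 is related to Loeper's comparison of $\dot H^{-1}$ and $W_2$ [Loe06]. In our setting both measures are atomic, and only one satisfies a nonconcentration bound.

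### 1.5. Organization of the paper

Section 2 proves the optimal rate. Section 3 establishes tightness of the fluctuations, and Section 4 identifies their limit. Section 5 proves Theorems 1.4 and 1.5. Section 6 records the remaining questions. Appendix A contains the splitting of the jump operator, the limit theorem for the comparison processes, and the estimates for the backward equation.

## 2. The optimal mean-field rate

Assumption 1.1 is in force from now on. If $d+q>2$, we decrease $p$ if necessary so that $p_c<p<\infty$. Its conjugate exponent is $p_*$.

### 2.1. Known estimates

Write $\vartheta_t=\rho_t^N-\rho_t$, $F_N(t)=\operatorname{MMD}_q(\rho^N_t,\rho_t)^2$, and $D_i=X_i-Y_i$. Between jumps, $\dot X_i=v_t(X_i)-\mathsf e_i$, where
$$\mathsf e_i=\frac1N\sum_{j\ne i}\nabla K(X_i-X_j)-\nabla K*\rho_t(X_i).$$
Set
$$\mathcal I=\frac1N\sum_i|\mathsf e_i|^2,\qquad\mathcal A^2=\frac1N\sum_i\int\frac{|(a^N_t-a_t)(X_i,z)|^2}{\lambda(X_i)}\kappa(z)\,dz,\qquad Z_N=\frac1N\sum_i\big(1-e^{-|D_i|}\big).$$

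**Proposition 2.1 ([DLRR26, RSW26]).** *On $[0,T]$ the following statements hold.*

*(i) Equation (1.1) has a unique weak solution. The field $v$ is continuous, and $\|\rho_t\|_{L^p}+\mathcal M_r(\rho_t)+\|v_t\|_{W^{1,\infty}}\le C$. This constant depends on $\rho_0$ only through a bound for $\|\rho_0\|_{L^p}+\mathcal M_r(\rho_0)$. If $p<\infty$, then $\rho\in C([0,T];L^1\cap L^p)$.*

*(ii) The particle process exists, is pathwise unique and collision-free, and has finitely many jumps. Moreover, $\mathbb E\sup_tF_N(t)<\infty$.*

*(iii) If $d+q>2$ and $w\in C_c^\infty(\mathbb R^d;\mathbb R^d)$, then*
$$\Big|\iint_{x\ne y}(w(x)-w(y))\cdot\nabla K(x-y)\,d\vartheta_t\,d\vartheta_t\Big|\le C\Big(\|w\|_{W^{1,\infty}}+\big\||\nabla|^{\frac{d+q}2}w\big\|_{L^{2p_c}}\Big)F_N(t).$$

*(iv) Let $M_N$ be the compensated sum, over accepted jumps, of $-N^{-1}\mathsf d_z(K*\vartheta_{s-})(X_i(s-))+N^{-2}|z|^q$. It is a martingale, and with $\mathcal R_s=\int L_s(K*\vartheta_s)\,d\vartheta_s$,*
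$$F_N(t)+\int_0^t(\mathcal I+\mathcal A^2)\,ds\le F_N(0)+M_N(t)+\int_0^t\big(\mathcal R_s+CF_N+CN^{-1}\big)\,ds.\tag{2.1}$$

*(v) For a martingale $M_N^Z$ starting at zero,*
$$Z_N(t)^2\le M^Z_N(t)+\int_0^t\Big(\tfrac12(\mathcal I+\mathcal A^2)+CZ_N^2+CN^{-2}\Big)ds.\tag{2.2}$$

In [DLRR26], (i) is Theorem 1.2 with the estimates proved in Lemmas 2.5–2.6, and (ii) is Theorem 1.5 with the moment bound in Section 4.2. Statement (iii) is the commutator estimate of [RSW26], cited in [DLRR26] as Proposition 4.15. Statement (iv) is Lemma 4.4 of [DLRR26], combined with the splitting in the proof of Lemma 4.5 and the bounds given there for the commutator and quadratic terms. Statement (v) is its Lemma 4.7.

Pathwise uniqueness makes the labels exchangeable. From (i), (1.2), and the Lipschitz property of the positive part,
$$\|a_t(\cdot,z)\|_{W^{1,\infty}}\le C|z|,\qquad a^N_t\le C\big(|z|+\sqrt{F_N}\,|z|^{q/2}\big),\tag{2.3}$$
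$$|a^N_t-a_t|\le C\big(\sqrt{F_N}\,|z|^{q/2}+N^{-1}|z|^q\big).\tag{2.4}$$

### 2.2. Closure of the modulated energy

**Proposition 2.2.** *We have*
$$\sup_{t\le T}\mathbb E\big[F_N(t)+Z_N(t)^2+|\mathcal R_t|\big]+\mathbb E\int_0^T(\mathcal I+\mathcal A^2)\,ds\le\frac CN.\tag{2.5}$$

*Proof.* Lemma A.1 gives $L_t=L_t'+L_t''$, with deterministic linear maps $L_t':\mathcal H\to\mathcal H$ and $L_t'':\mathcal H\to W^{1,\infty}$ of norm at most $C$. By the Riesz theorem, $L_t''g(x)=\langle g,\Psi_t(x)\rangle$, where $\Psi_t$ is deterministic and $\|\Psi_t(x)\|\le C$. Since the $Y_i(t)$ are independent with law $\rho_t$,
$$\Gamma_t:=\int\Psi_t\,d(\bar\rho^N_t-\rho_t)\qquad\text{satisfies}\qquad\mathbb E\|\Gamma_t\|^2\le C/N.$$
With $g=K*\vartheta_t$, we have the exact decomposition
$$\mathcal R_t=\langle L_t'g,g\rangle+\int L''_tg\,d(\rho_t^N-\bar\rho_t^N)+\langle g,\Gamma_t\rangle .$$
The middle term is at most $C\|g\|Z_N$ in absolute value. Since $\|g\|^2=2F_N$,
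$$|\mathcal R_t|\le C\big(F_N+Z_N^2+\|\Gamma_t\|^2\big).$$
Independence also gives $\mathbb EF_N(0)\le\mathcal M_q(\rho_0)/N$. Add (2.1) and (2.2), take expectations, and apply Gronwall's inequality. ∎

Let $\tau_i$ be the first time that exactly one of $X_i,Y_i$ accepts an atom, and let $E_i=\int_0^T|\mathsf e_i|\,ds$. The next lemma shows that about $\sqrt N$ pairs at most separate by a jump, while the others stay within distance of order $N^{-1/2}$.

**Lemma 2.3.** *We have $\mathbb EE_i^2\le C/N$ and $\mathbb P(\tau_i\le T)\le CN^{-1/2}$. If $t\le T$ and $t<\tau_i$, then $|D_i(t)|\le CE_i$.*

*Proof.* The first bound follows from (2.5) and exchangeability. Before $\tau_i$, the process $D_i$ has no jumps and $|\dot D_i|\le C|D_i|+|\mathsf e_i|$. This gives the last assertion. The compensation formula and (2.3) then yield
$$\mathbb P(\tau_1\le T)=\mathbb E\int_0^{T\wedge\tau_1}\!\!\int|a_s^N(X_1,z)-a_s(Y_1,z)|\,\kappa\,dz\,ds\le C\,\mathbb E\int_0^T\mathcal A\,ds+C\,\mathbb EE_1\le\frac C{\sqrt N}.\qquad∎$$

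*Proof of Theorem 1.2.* The second estimate follows from Lemma 2.3. For the first, put $F_*=\sup_{t\le T}F_N(t)$. Equations (2.1) and (2.5) give
$$\mathbb EF_*\le C/N+\mathbb E\sup_t|M_N|.$$
Write $M_N=M'+M''$ according to the two terms of its increments. By (2.3) and $3q/2\le q+1\le r+1$, the compensator in $M''$ has expectation at most $C/N$. Hence $\mathbb E\sup|M''|\le C/N$. The same bounds give $\langle M'\rangle_T\le CN^{-1}(F_*+F_*^{3/2})$. The inequalities of Lenglart and Young imply
$$\mathbb E\sup_t|M'|\le C\,\mathbb E\langle M'\rangle_T^{1/2}\le\tfrac12\mathbb EF_*+C/N.$$
Since $\mathbb EF_*<\infty$, the first term can be absorbed. ∎

## 3. Compactness of the fluctuations

In Sections 3–5 we assume $d+q>2$. The condition $p>p_c$ is equivalent to $d/p_*>2-q$, so we may fix
$$2-q<\beta<\min\{2,d/p_*\}.$$
The aim of this section is tightness of the response
$$U_t^N=G_t^N-\xi_t^N=\frac1{\sqrt N}\sum_i\big(\Phi(X_i(t))-\Phi(Y_i(t))\big).$$

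### 3.1. Small displacements of independent points

The first lemma is deterministic. Its displacements may depend on the points in any way.

**Lemma 3.1.** *Let $A\ge1$ and $I\subset\{1,\dots,N\}$. Suppose that*
$$\sum_{i\in I}|x_i-y_i|^2\le A,\qquad\#\{i\in I:|y_i-x|\le\ell\}\le AN\ell^\beta\quad(x\in\mathbb R^d,\ \ell\ge N^{-1/2}).\tag{3.1}$$
*Then $u=N^{-1/2}\sum_{i\in I}(\Phi(x_i)-\Phi(y_i))$ satisfies*
$$\|u\|^2\le C_A(|I|/N)^{(\beta+q-2)/\beta}.$$
*For fixed $A$ and $R$, the set of all such $u$ with $|y_i|\le R$, over all $N$, is relatively compact in $\mathcal H$.*

*Proof.* Fix a nonzero radial $\chi\in C_c^\infty(B_1)$, and put $w_\ell^{y,y'}(x)=\chi(\frac{x-y}\ell)-\chi(\frac{x-y'}\ell)$. Then
$$\ell^{-d}\|w_\ell^{y,y'}\|_{L^2}^2\le C\min\{1,|y-y'|^2\ell^{-2}\}.\tag{3.2}$$
By scaling and rotation invariance, $\int_0^\infty\|w_\ell^{y,y'}\|^2_{L^2}\ell^{q-d-1}d\ell=c|y-y'|^q$ with $0<c<\infty$. Normalize $\chi$ so that $c=2$. By (1.2) and polarization, $\Phi(y)-\Phi(y')\mapsto w^{y,y'}$ extends to a linear isometry into $L^2(\ell^{q-d-1}dx\,d\ell)$. It maps $u$ to $N^{-1/2}W$, where $W_\ell=\sum_{i\in I}w_\ell^{x_i,y_i}$.

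Fix $\ell$ and let $\ell_k=2^k\max\{\ell,N^{-1/2}\}$. Partition $I$ into
$$I_0=\{|x_i-y_i|\le\ell_0\},\qquad I_k=\{\ell_{k-1}<|x_i-y_i|\le\ell_k\}\quad(k\ge1).$$
For every $k\ge0$,
$$\sum_{i\in I_k}\min\{1,|x_i-y_i|^2\ell^{-2}\}\le4A\ell_k^{-2}.$$
Indeed, the sum is at most $\min\{N,A\ell^{-2}\}$ for $k=0$, and at most $|I_k|$ for $k\ge1$.

If $i\in I_k$ and $w_\ell^{x_i,y_i}(x)\ne0$, then $|y_i-x|\le2\ell_k$. At any $x$, there are at most $AN(2\ell_k)^\beta$ such labels. Cauchy–Schwarz and (3.2) give
$$\ell^{-d}\Big\|\sum_{i\in I_k}w_\ell^{x_i,y_i}\Big\|_{L^2}^2\le C_AN\ell_k^{\beta-2}.$$
Since $\beta<2$, the square roots are summable in $k$, and $\ell^{-d}\|W_\ell\|_{L^2}^2\le C_AN\ell^{\beta-2}$. The triangle inequality and (3.2) also give the bound $CA|I|\ell^{-2}$. Together,
$$N^{-1}\|W_\ell\|_{L^2}^2\,\ell^{q-d-1}\le C_A\min\{\ell^\beta,|I|/N\}\,\ell^{q-3}.\tag{3.3}$$
This is integrable at zero because $\beta+q>2$, and at infinity because $q<2$. Integration proves the norm bound.

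By (3.3), the contribution of $\ell\notin[1/J,J]$ tends to zero uniformly as $J\to\infty$. Suppose $|y_i|\le R$. For $\ell\in[1/J,J]$, the functions $N^{-1/2}W$ have a common compact support. They are uniformly bounded and uniformly Lipschitz in $(x,\ell)$, because $N^{-1/2}\sum|x_i-y_i|\le\sqrt A$. The Arzelà–Ascoli theorem completes the proof. ∎

**Lemma 3.2.** *There is $A$ such that, with probability tending to one, the points $y_i=Y_i(t)$, $1\le i\le N$, satisfy the second condition in (3.1) for all $t\le T$.*

*Proof.* Only $\ell\le1$ needs to be considered. By Hölder's inequality, $\rho_t(Q)\le C_0\ell^\beta$ for cubes $Q$ of side $\ell$, with $C_0\ge1$. For dyadic $\ell\in[N^{-1/2},1]$, let $n=\lceil2eC_0N\ell^\beta\rceil\ge N^{1-\beta/2}$. Then
$$\mathbb P\big(\#\{i:Y_i(t)\in Q\}\ge n\big)\le\big(eN\rho_t(Q)/n\big)^n\le eN\rho_t(Q)\,2^{1-n}.$$
Sum over the grid cubes of side $\ell$, the $O(\log N)$ scales, and the $O(N)$ times $t_k=k/N$. The result tends to zero.

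By (2.3), the number of labels that jump in $(t_k,t_{k+1}]$ is dominated by a Poisson variable of bounded mean. With probability tending to one, it is at most $N^{1-\beta/2}\le N\ell^\beta$ for all $k$. Every other label moves by at most $C/N\le C\ell$ during this interval. Covering a ball of radius $C\ell$ by a bounded number of grid cubes finishes the proof. ∎

### 3.2. Tightness of the response

For $h\in W^{1,\infty}$, write $U_s^N(h)=N^{-1/2}\sum_i(h(X_i(s))-h(Y_i(s)))$, so that
$$|U_s^N(h)|\le C\|h\|_{W^{1,\infty}}\sqrt N\,Z_N(s).\tag{3.4}$$
For $\psi\in C_b^1([0,t]\times\mathbb R^d)$, the chain rule between jumps and compensation give
$$U_t^N(\psi_t)=\int_0^t\Big(U_s^N\big((\partial_s+\mathcal L_s)\psi_s\big)-\mathfrak b_s^N(\psi_s)\Big)ds+M^\psi_t,\tag{3.5}$$
where
$$\mathfrak b_s^N(\psi)=\frac1{\sqrt N}\sum_i\Big(\mathsf e_i\cdot\nabla\psi(X_i)+\int(a^N_s-a_s)(X_i,z)\,\mathsf d_z\psi(X_i)\,\kappa\,dz\Big).$$
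The martingale $M^\psi$ is the compensated sum of the increments
$$-N^{-1/2}\Big(\mathbf 1_{\{u\le a^N(X_i,z)\}}\mathsf d_z\psi(X_i)-\mathbf 1_{\{u\le a(Y_i,z)\}}\mathsf d_z\psi(Y_i)\Big),$$
evaluated at left limits. Doob's inequality, the Itô isometry, (2.3), and (2.5) yield
$$\mathbb E\sup_{s\le t}|M_s^\psi|^2\le C_\psi\,\mathbb E\int_0^T(\mathcal A+Z_N)\,ds\le C_\psi N^{-1/2}.\tag{3.6}$$

A sequence of càdlàg processes is *$C$-tight* if it is tight and all its limits are continuous.

**Proposition 3.3.** *The sequence $U^N$ is $C$-tight in $D([0,T];\mathcal H)$.*

*Proof.* Projecting onto finitely many elements of an orthonormal basis contained in $C_c^\infty$ reduces the claim to two statements:

(a) $\langle U^N,\varphi\rangle$ is $C$-tight for each $\varphi\in C_c^\infty$.

(b) For each $\varepsilon>0$, there is a compact $\mathcal K\subset\mathcal H$ with $\limsup_N\mathbb P(\sup_t\operatorname{dist}(U_t^N,\mathcal K)>\varepsilon)\le\varepsilon$.

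For (a), take $\psi=\varphi$ in (3.5). The integrand is at most $C_\varphi\sqrt N(Z_N+\sqrt{\mathcal I}+\mathcal A)$ in absolute value, so it is bounded in $L^2(ds\,d\mathbb P)$. The martingale vanishes by (3.6). We prove (b) in three steps.

*Step 1: Localization.* Let $\Omega_N$ be the event on which the conclusion of Lemma 3.2 holds with constant $A$, and
$$N\sup_tF_N\le A,\qquad\sum_iE_i^2\le A,\qquad\#\{i:\tau_i\le T\}\le A\sqrt N .$$
By Theorem 1.2 and Lemma 2.3, we can fix $A$ with $\limsup_N\mathbb P(\Omega_N^c)\le\varepsilon/2$.

Let $\varsigma=\inf\{t:NF_N(t)>A\}$. Up to time $\varsigma$, both acceptance thresholds are at most $C_A(1+|z|)$ by (2.3). Let $\Sigma_i$ be the sum of $|z|$ over the atoms of $\mathcal N_i$ with $s\le T$ and $u\le C_A(1+|z|)$. The law of this compound Poisson variable does not depend on $N$, and $\mathbb E\Sigma_i^q<\infty$. On $\Omega_N$, both $X_i(t)$ and $Y_i(t)$ stay within distance $C_A+\Sigma_i$ of $X_i(0)$. Call label $i$ *far* if $|X_i(0)|+\Sigma_i>R$, and *near* otherwise.

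*Step 2: Labels with $\tau_i>T$.* On $\Omega_N$, these labels satisfy (3.1) at all times, with constant $CA$. By Lemma 3.1, the near ones contribute an element of a fixed compact set. The far ones contribute a vector whose norm is bounded by $C_A$ times a positive power of the fraction of far labels. The expectation of that fraction is independent of $N$ and tends to zero as $R\to\infty$.

*Step 3: Labels with $\tau_i\le T$.* On $\Omega_N$ there are at most $A\sqrt N$ of these. The near ones contribute an element of $A$ times the closed convex hull of $\{\Phi(x)-\Phi(y):|x|,|y|\le R+C_A\}$, which is compact. At all times, the contribution of the far ones has norm at most $C_AV_R^N$, where
$$V_R^N=\frac1{\sqrt N}\sum_i\mathbf 1_{\{\tau_i\le T\wedge\varsigma\}}h_R(X_i(0),\Sigma_i),\qquad h_R(x,b)=(1+b)^{q/2}\mathbf 1_{\{|x|+b>R\}}.$$
Before $\tau_1\wedge\varsigma$, equations (2.3)–(2.4) and Lemma 2.3 give
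$$\sqrt N\,|a_s^N(X_1,z)-a_s(Y_1,z)|\le C_A(1+|z|)^{q\vee1}(1+\sqrt NE_1).$$
Conditionally on the past at $\tau_1$, the part of $\Sigma_1$ accumulated afterward is stochastically dominated by an independent copy $\Sigma'$ of $\Sigma_1$. The function $h_R$ is nondecreasing in $b$. The compensation formula, followed by Cauchy–Schwarz and $N\mathbb EE_1^2\le C$, therefore gives
$$\mathbb EV_R^N\le C_A\int(1+|z|)^{q\vee1}\,\big\|h_R\big(X_1(0),\Sigma_1+|z|+\Sigma'\big)\big\|_{L^2(\mathbb P)}\,\kappa(z)\,dz .$$
The $L^2$ norm is independent of $N$, is at most $C_A(1+|z|)^{q/2}$, and tends to zero as $R\to\infty$. Since $(q\vee1)+q/2\le r+1$, dominated convergence gives $\sup_N\mathbb EV_R^N\to0$. Choosing $R$ large and applying Markov's inequality to both far contributions proves (b). ∎

## 4. Identification of the limit

We would like to use $\psi_s=P_{s,t}\varphi$ in (3.5), but this function is only Lipschitz. We mollify the rates instead. The resulting error need not be small in $W^{1,\infty}$; the next lemma shows that smallness of its gradient in $L^2(\rho_s)$ is enough.

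**Lemma 4.1.** *For $h\in W^{1,\infty}$ and $s\le T$,*
$$\limsup_{N\to\infty}\mathbb E|U_s^N(h)|\le C\big(\|h\|_{L^\infty}+\|\nabla h\|_{L^2(\rho_s)}\big).$$

*Proof.* Let $l_\delta(y)=\sup_{0<|x-y|\le\delta}|h(x)-h(y)|/|x-y|$. By exchangeability and Lemma 2.3,
$$\mathbb E|U_s^N(h)|\le2\|h\|_{L^\infty}\sqrt N\big(\mathbb P(\tau_1\le T)+\mathbb P(CE_1>\delta)\big)+C\sqrt N\,\mathbb E\big[E_1\,l_\delta(Y_1(s))\big].$$
The upper limit is at most $C\|h\|_{L^\infty}+C\|l_\delta\|_{L^2(\rho_s)}$. By Rademacher's theorem, $l_\delta\downarrow|\nabla h|$ Lebesgue-a.e. as $\delta\downarrow0$. Since $\rho_s$ has a density, the result follows. ∎

**Lemma 4.2.** *For $\psi\in C_b^1([0,t]\times\mathbb R^d)$,*
$$\mathbb E\int_0^t\big|\mathfrak b_s^N(\psi_s)-\mathfrak b_s(G_s^N,\psi_s)\big|\,ds\longrightarrow0 .$$

*Proof. Step 1: The transport term.* Let $w\in C_c^\infty([0,t]\times\mathbb R^d;\mathbb R^d)$. Writing $\rho^N_s=\rho_s+\vartheta_s$ and using the oddness of $\nabla K$, we obtain
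$$\frac1{\sqrt N}\sum_i\mathsf e_i\cdot w_s(X_i)-\int\nabla G_s^N\cdot w_s\,d\rho_s=\frac{\sqrt N}2\iint_{x\ne y}(w_s(x)-w_s(y))\cdot\nabla K(x-y)\,d\vartheta_s\,d\vartheta_s .$$
By Proposition 2.1(iii) and (2.5), the right-hand side is $O(N^{-1/2})$ in $L^1(\mathbb P)$, uniformly in $s$. By (A.1), replacing $w_s$ with $\nabla\psi_s$ changes the left-hand side by at most
$$\sqrt{N\mathcal I}\,\|\nabla\psi_s-w_s\|_{L^2(\rho_s^N)}+C\|G^N_s\|\,\|\nabla\psi_s-w_s\|_{L^2(\rho_s)}.$$
The function $\nabla\psi-w$ is bounded and continuous, and $X_1(s)$ converges in law to $\rho_s$. After integration in $ds\,d\mathbb P$, the upper limit of this error is thus at most $C\|\nabla\psi-w\|_{L^2(ds\,d\rho_s)}$. This can be made arbitrarily small.

*Step 2: The rate of one particle.* Fix $s$ and $z$, and put $\alpha=\mathsf d_zf_s\in C^{1,1}$ and $b_N=\mathsf d_zG_s^N$. Then
$$\sqrt N(a^N_s-a_s)(X_1,z)=\lambda(X_1)\Big(\big[\sqrt N\alpha(X_1)+b_N(X_1)-N^{-1/2}|z|^q\big]_+-\big[\sqrt N\alpha(X_1)\big]_+\Big).$$
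We may take $Y_1$ to be the same process for every $N$. The variables $\|G_s^N\|$ and $\sqrt N|D_1(s)|$ are tight. By (1.2), $b_N(Y_1)$ is tight and $b_N(X_1)-b_N(Y_1)\to0$ in probability.

On $\{\alpha(Y_1)\ne0\}$, the variable $\sqrt N\alpha(X_1)$ diverges in probability, with the sign of $\alpha(Y_1)$. On $\{\alpha(Y_1)=0\}$, we have $\nabla\alpha(Y_1)=0$ almost surely, since a gradient vanishes a.e. on a level set and $Y_1(s)$ has a density. On this event,
$$\sqrt N|\alpha(X_1)|\le C\sqrt N|D_1|^2\to0\quad\text{in probability}.$$
Combining the two cases shows that
$$\sqrt N(a^N_s-a_s)(X_1,z)\,\mathsf d_z\psi_s(X_1)-\big(\lambda\,\Xi(\alpha,b_N)\,\mathsf d_z\psi_s\big)(Y_1)\longrightarrow0$$
in probability. This difference is bounded by $C_\psi(\|G_s^N\||z|^{q/2}+|z|^q)$, and $\mathbb E\|G_s^N\|^2\le C$. It therefore tends to zero in $L^1(ds\,\kappa\,dz\,d\mathbb P)$.

*Step 3: Averaging.* By Step 2 and exchangeability, the jump part of $\mathfrak b^N_s(\psi_s)$ may be replaced by $\int\Theta_s(G^N_s,\cdot)\,d\bar\rho^N_s$, where
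$$\Theta_s(g,\cdot)=\lambda\int\Xi(\mathsf d_zf_s,\mathsf d_zg)\,\mathsf d_z\psi_s\,\kappa\,dz .$$
The function $\Xi$ is positively homogeneous and $1$-Lipschitz in its second argument. By (1.2), Arzelà–Ascoli, and $\mathcal M_{q/2}(\kappa)<\infty$, the family $\{\Theta_s(g,\cdot):\|g\|\le1\}$ is uniformly bounded, and totally bounded in the supremum norm on each ball. The law of large numbers on a finite net gives
$$\sup_{\|g\|\le1}\Big|\int\Theta_s(g,\cdot)\,d(\bar\rho^N_s-\rho_s)\Big|\longrightarrow0\quad\text{in }L^2(\mathbb P).$$
Homogeneity, Cauchy–Schwarz, and dominated convergence in $s$ allow us to replace $\bar\rho_s^N$ by $\rho_s$. This is the jump part of (1.3). ∎

*Proof of Theorem 1.3.* By Lemma A.2 and Proposition 3.3, $(\xi^N,G^N)$ is $C$-tight. Let $(\xi,G)$ be a subsequential limit. Fix $t$ and $\varphi\in C_c^\infty$, and take $\psi^\varepsilon,h^\varepsilon$ from Lemma A.3.

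Apply (3.5) to $\psi^\varepsilon$, and use (3.6) and Lemmas 4.1–4.2. The bound (3.4) justifies Fatou's lemma for the upper limit in the time integral. Passing to the limit in law gives
$$\mathbb E\Big|\langle G_t-\xi_t,\varphi\rangle+\int_0^t\mathfrak b_s(G_s,\psi_s^\varepsilon)\,ds\Big|\le C\int_0^t\big(\|h_s^\varepsilon\|_{L^\infty}+\|\nabla h_s^\varepsilon\|_{L^2(\rho_s)}\big)ds .$$
Here the functional inside the expectation is continuous at continuous paths, because (A.1) implies
$$|\mathfrak b_s(g,\psi)-\mathfrak b_s(g',\psi)|\le C\|g-g'\|\,\|\psi\|_* .\tag{4.1}$$

Let $\varepsilon\downarrow0$. The right-hand side vanishes. The functions $\psi_s^\varepsilon$ converge uniformly to $P_{s,t}\varphi$ and are uniformly Lipschitz, so their gradients converge weak-star in $L^\infty$. Since $\rho_s\nabla G_s\in L^1$, we obtain (1.4) almost surely for this $t$ and $\varphi$. The same weak-star argument shows that both sides are continuous in $t$. Density, (4.1), and Lemma A.3 extend (1.4) to all $t$ and $\varphi\in\mathcal H$ simultaneously.

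If two pairs of continuous paths satisfy (1.4), then (4.1) and $\|P_{s,t}\varphi\|_*\le C\|\varphi\|$ give
$$\|G_t-G_t'\|\le\|\xi_t-\xi'_t\|+C\int_0^t\|G_s-G_s'\|\,ds .$$
Hence $G=\mathcal S(\xi)$, where $\mathcal S$ is a deterministic Lipschitz map defined on the set of paths for which a continuous solution exists. This determines the law of $G$, and the whole sequence converges.

In the tie-free case, $\mathfrak b_s$ is bilinear for a.e. $s$. The domain of $\mathcal S$ is then a linear subspace, and $\mathcal S$ is bounded and linear. Thus $G$ is centered Gaussian. ∎

## 5. Gaussian and non-Gaussian limits

### 5.1. Fluctuations at the target

We compute the initial derivatives of the odd cumulants. The first one is the bias, and the higher ones cannot all vanish unless the bias does.

*Proof of Theorem 1.4. Step 1: The functional $B$ is nonzero.* For $z\ne0$, every level set of $k_{x,z}$ is Lebesgue-null. Indeed, if $d\ge2$, this function is real analytic and nonconstant on the connected set $\mathbb R^d\setminus\{x,x+z\}$. If $d=1$, then $q>1$ and it is strictly monotone.

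The variable $\mathsf d_z\xi_0(x)=\langle\xi_0,k_{x,z}\rangle$ is centered Gaussian with standard deviation $\sigma(x,z)$. It follows that $0<\sigma(x,z)\le C|z|^{q/2}$ for $z\neq0$. Both $\sigma$ and $\kappa$ are invariant under $(x,z)\mapsto(x+z,-z)$. Therefore, for bounded Borel $\varphi$,
$$B(\varphi)=\iint\lambda\,\sigma\,\mathsf d_z\varphi\,\kappa\,dz\,d\mu.\tag{5.1}$$
In particular, $B$ is integration against an $L^1$ function.

For $\varphi=\arctan(\lambda\mu)$, the integrand defining $B$ is nonnegative. It cannot vanish a.e., since a nonzero integrable function has no nonzero period. Thus $B\ne0$, and $B(\varphi_0)\ne0$ for some $\varphi_0\in C_c^\infty$.

*Step 2: Choice of the test function.* Let $O$ be an open ball with $\mu(O)>0$. Choose $\varphi_j\in C_c^\infty(O)$, $j\ge1$, with dense span in $C_0(O)$ and $\|\varphi_j\|_{C^j}\le2^{-j}$. For $z\ne0$, the level-set property gives $\operatorname{Cov}_\mu(\varphi_j,k_{x,z})\ne0$ for some $j$.

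Let $\varphi=\sum_{j\ge0}u_j\varphi_j$, with independent $u_j$ uniform on $[0,1]$. By Fubini's theorem, almost every realization satisfies $B(\varphi)\ne0$ and $\operatorname{Cov}_\mu(\varphi,k_{x,z})\ne0$ for a.e. $(x,z)$. Fix one, and rescale it so that $\operatorname{Var}_\mu\varphi=1$. Then $V_0=\langle\xi_0,\varphi\rangle$ is standard Gaussian, and its correlation $c(x,z)$ with $\mathsf d_z\xi_0(x)$ is nonzero a.e.

*Step 3: Cumulants.* For any $\varphi\in C_c^\infty$, equations (1.4) and (4.1) give
$$V_t:=\langle G_t,\varphi\rangle=V_0-tW+O(t^2\|\xi_0\|),$$
where
$$W=\int\nabla\xi_0\cdot\nabla\varphi\,d\mu+\iint\lambda\,[\mathsf d_z\xi_0]_+\,\mathsf d_z\varphi\,\kappa\,dz\,d\mu .$$
By (5.1), $\mathbb EW=B(\varphi)/\sqrt{2\pi}$. The quantity inside the limit in (1.5) is $\mathbb E\langle G^N_t,\varphi\rangle$. It converges to $\mathbb EV_t$ by Theorems 1.2 and 1.3. This proves (1.5).

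Now take $\varphi$ from Step 2, and let $H_n$ be the probabilists' Hermite polynomials. All moments of $\|\xi_0\|$ are finite. The joint cumulant of $W$ and $n$ copies of $V_0$ is $\mathbb E[H_n(V_0)W]$, as one sees from the generating function $\mathbb E[We^{sV_0-s^2/2}]$. By multilinearity, the cumulant of order $2k+1$ of $V_t$ is
$$-(2k+1)\,t\,\mathbb E[H_{2k}(V_0)W]+O_k(t^2).\tag{5.2}$$

The first term of $W$ contributes zero by parity. For jointly Gaussian standard variables $V_0,Z$ with correlation $c$, we have $\mathbb E[H_n(V_0)\mid Z]=c^nH_n(Z)$. Two integrations by parts give $\mathbb E[H_{2k}(Z)Z_+]=H_{2k-2}(0)/\sqrt{2\pi}\ne0$ for $k\ge1$. Hence
$$\mathbb E[H_{2k}(V_0)W]=\frac{H_{2k-2}(0)}{\sqrt{2\pi}}\iint c^{2k}\,\lambda\,\sigma\,\mathsf d_z\varphi\,\kappa\,dz\,d\mu .$$

Suppose these integrals vanish for every $k\ge1$. They then vanish with $1-(1-c^2)^n$ in place of $c^{2k}$. This function is bounded by one and tends to one a.e. Dominated convergence and (5.1) give $B(\varphi)=0$, a contradiction. Thus, for some $k\ge1$, (5.2) is nonzero for all small $t>0$, and $V_t$ is not Gaussian. ∎

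### 5.2. Absence of ties for almost every initial density

If ties persisted on a set of parameters of positive measure, no perturbation could break them to first order. We rule this out by showing that the linearized flow has dense range.

*Proof of Theorem 1.5(i).* The bounds of Proposition 2.1(i), and hence those of Lemma A.3, are uniform in $\theta$.

*Step 1: Lipschitz dependence.* Let unprimed and primed objects correspond to $\theta$ and $\theta'$, and put $g_t=f_t'-f_t$. For $\varphi\in C_c^\infty$, the function $\psi_s=P_{s,t}\varphi$ is bounded and Lipschitz in $(s,x)$. Both solutions have densities, so mollification and cutoff make it an admissible test function. Subtracting the two weak formulations gives
$$\langle g_t,\varphi\rangle=\int\psi_0\,d(\rho_0'-\rho_0)-\int_0^t\!\!\int\Big(\nabla g_s\cdot\nabla\psi_s+\int(a_s'-a_s)\,\mathsf d_z\psi_s\,\kappa\,dz\Big)d\rho_s'\,ds.\tag{5.3}$$
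By (A.1), Lemma A.3, and Gronwall's inequality,
$$\sup_t\|g_t\|\le C\sum_k\varepsilon_k\big(1+\mathcal M_r(\nu_k)\big)|\theta_k-\theta_k'|.$$
Thus $\theta\mapsto f^\theta$ is continuous and is Lipschitz in each coordinate. Hilbert-valued Lipschitz curves are differentiable a.e. For a.e. $\theta$, all the derivatives $g^k=\partial_{\theta_k}f^\theta$ therefore exist in $L^2(0,T;\mathcal H)$.

For fixed $(t,x,z)$, the Lipschitz function $\theta_k\mapsto\mathsf d_zf_t^\theta(x)$ has zero derivative at almost all of its zeros. Fubini's theorem shows that, for a.e. $\theta$,
$$\mathsf d_zg_t^k(x)=0\quad\text{for every }k\text{ and Lebesgue-a.e. }(t,x,z)\in\mathcal T.\tag{5.4}$$
Fix such a $\theta$.

*Step 2: The linearized equation.* Increase the $k$-th coordinate by $h$ and divide (5.3) by $h$. Let $h\downarrow0$ along a sequence for which $g_s/h\to g_s^k$ in $\mathcal H$ for a.e. $s$. The gradients converge strongly in $L^{2d/(2-q)}$, whose dual exponent is less than $p$. The quotients $(a_s'-a_s)/h$ are bounded by $C|z|^{q/2}$ and converge pointwise to $\lambda\,\Xi(\mathsf d_zf_s,\mathsf d_zg^k_s)$.

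The densities $\rho_s'$ are tight and bounded in $L^p$, and they converge to $\rho_s$ in distributions. They are thus uniformly integrable and converge weakly in $L^b$ for $1\le b\le p$. We may pass to the limit. By (5.4), the tie term in $\Xi$ disappears, and for a.e. $t$ we obtain
$$\langle g_t^k,\varphi\rangle=\int P_{0,t}\varphi\,d\pi_k-\int_0^t\langle g_s^k,\mathsf R_sP_{s,t}\varphi\rangle\,ds.\tag{5.5}$$
Here $\mathsf R_s\psi\in\mathcal H$ represents the linear functional obtained from $\mathfrak b_s(\cdot,\psi)$ by deleting the tie term, so $\|\mathsf R_s\psi\|\le C\|\psi\|_*$. By density, (5.5) holds for all $\varphi\in\mathcal H$.

*Step 3: Duality.* Suppose $\mathcal T$ has positive Lebesgue measure. Choose $(t,x,z)\in\mathcal T$ with $z\ne0$ at which (5.4) and (5.5) hold for all $k$. Then $\varphi=\Phi(x)-\Phi(x+z)$ is nonzero and orthogonal to every $g_t^k$. Working modulo constants, Picard iteration in $\|\cdot\|_*$ solves
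$$\psi_s=P_{s,t}\varphi-\int_s^tP_{s,u}\mathsf R_u\psi_u\,du .$$
Apply (5.5) at time $u$ to $\mathsf R_u\psi_u$, integrate over $u\le t$, and subtract the result from (5.5). By Fubini's theorem, $\int_0^t\langle g_s^k,\mathsf R_s\psi_s\rangle\,ds$ cancels from the two sides, leaving
$$0=\langle g_t^k,\varphi\rangle=\int\psi_0\,d\pi_k .$$
Thus $\int\psi_0\,d\nu_k$ is independent of $k$, and the continuous function $\psi_0$ is constant.

On the other hand, $\psi$ solves (A.2) with $L_u-\mathsf R_u$ in place of $L_u$. Consequently,
$$\psi_s\circ\mathsf x_{0,s}=\psi_0-\int_0^s\big((L_u-\mathsf R_u)\psi_u\big)\circ\mathsf x_{0,u}\,du .$$
These operators, and composition with the flow or its inverse, are bounded for $\|\cdot\|_*$. Gronwall's inequality gives $\|\varphi\|_*\le C\|\psi_0\|_*=0$, a contradiction. ∎

### 5.3. Energy distance in odd dimensions

On a persistent flat part of $f_t$, the jump inflow must balance the outflow. For Gaussian proposals, analyticity extends this balance to the whole space.

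*Proof of Theorem 1.5(ii).* Suppose the solution is not tie-free. For each $t$, only countably many level sets of $f_t$ have positive Lebesgue measure. For a set of times of positive measure, there is therefore a level $c$ with $\rho_t(\{f_t=c\})>0$.

In odd dimensions, $\Delta^{(d+1)/2}f_t=c_d(\rho_t-\mu)$ with $c_d\ne0$. Hence $f_t\in W^{d+1,p}_{\rm loc}$, and its derivatives of orders $1,\dots,d+1$ vanish a.e. on each level set. In particular, $v_t=0$, $\nabla\cdot v_t=0$, and $\rho_t=\mu$ a.e. on $\{f_t=c\}$.

Let $m=\mu$ in the Gaussian case. Otherwise, let $m$ range over the positive values of $\mu$, regarded as constant functions. By the mild formulation [DLRR26, Lemma A.1], $\rho_t-m$ is absolutely continuous along a.e. characteristic, with derivative
$$L_t^*\rho_t-\rho_t\nabla\cdot v_t-v_t\cdot\nabla m .$$
This expression vanishes for a.e. $(t,x)$ with $\rho_t(x)=m(x)$. We can thus choose $t,c,m$ and a subset of $\{f_t=c\}$ of positive measure on which $\rho_t=m$ and $L^*_t\rho_t=0$. On this subset,
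$$\kappa*w=m\,(\kappa*u),\qquad w=\rho_t[f_t-c]_+,\qquad u=[c-f_t]_+.\tag{5.6}$$
Since $q=1$, the function $f_t$ is bounded. Hence $w\in L^1$ and $u$ is bounded and continuous. Both sides of (5.6) are real analytic, so the identity holds everywhere.

If $m$ is constant, injectivity of Gaussian convolution gives $w=mu$. Since $wu=0$, both functions vanish.

If $m$ is Gaussian, completing the square gives $m(x)\kappa(x-y)=\kappa_1(x-S(y))\,\omega(y)$. Here $S$ is an invertible affine map, $\omega$ is a positive Gaussian function, and $\kappa_1$ is a centered Gaussian with strictly smaller covariance than $\kappa$. Write $\kappa=\kappa_1*\kappa_2$, with $\kappa_2$ Gaussian. Cancelling $\kappa_1$ in (5.6) gives
$$\kappa_2*w=|\det\nabla S|^{-1}(\omega u)\circ S^{-1}.$$
The right-hand side has a zero, because $f_t$ takes the value $c$. Since $\kappa_2>0$ and $w\ge0$, we again obtain $w=u=0$.

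We finish with the rigidity argument of [DLRR26, Theorem 1.3]. We have $f_t\ge c$ everywhere and $f_t=c$ $\rho_t$-a.e., so
$$\|f_t\|^2=\int f_t\,d(\rho_t-\mu)\le0 .$$
The energy identity [DLRR26, Proposition 3.2], together with (1.2) and (A.1), gives
$$\frac{d}{ds}\frac{\|f_s\|^2}2=-\int|\nabla f_s|^2\,d\rho_s-\iint\lambda[\mathsf d_zf_s]_+^2\,\kappa\,dz\,d\rho_s\ge-C\|f_s\|^2 .$$
Thus $f_t=0$ forces $f_0=0$, that is, $\rho_0=\mu$. The final assertion follows from Theorems 1.3 and 1.4. ∎

## 6. Conclusions and further questions

From independent samples, the jump-modified particle system has the same order of accuracy as the ordinary one. Its leading error is Gaussian for almost every initial density, but it is biased and non-Gaussian at the target.

Several cases remain open. The fluctuation theorem excludes $d=q=1$, where there is no admissible $\beta$ in Lemma 3.2. Theorem 1.4 proves non-Gaussianity of the one-time laws only for small times. Outside the setting of Theorem 1.5(ii), we do not know whether a solution other than the target can have persistent ties.

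All our estimates concern a fixed time horizon. For $r\ge2$, every continuum solution converges to the target [DLRR26, Theorem 1.4]. One therefore expects a transition from Gaussian to non-Gaussian fluctuations when $\operatorname{MMD}_q(\rho_t,\mu)$ becomes comparable to $N^{-1/2}$. Describing it would require estimates on time intervals that grow with $N$.

## Appendix A. Auxiliary results

We write $[\psi]_{q/2}$ for the Hölder seminorm of order $q/2$.

### A.1. A linear splitting of the jump operator

**Lemma A.1.** *There are linear maps $L_t':\mathcal H\to\mathcal H$ and $L_t'':\mathcal H\to W^{1,\infty}$, with norms at most $C$, such that $L_tg=L_t'g+L_t''g$. Both functions are jointly measurable in $(t,x)$.*

*Proof.* Fix $z$, and put $a=a_t(\cdot,z)$ and $u=-\mathsf d_zg$. By (1.2),
$$\|u\|+[u]_{q/2}\le C\|g\|,\qquad\|u\|_{L^\infty}\le C|z|^{q/2}\|g\|.$$
Fix a smooth symbol equal to one on $B_1$ and supported in $B_2$. Let $S_j$ be the Fourier multiplier given by its dilation by $2^j$, and let $\Delta_j=S_j-S_{j-1}$. Then
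$$au=\sum_{j\ge1}S_{j-3}a\,\Delta_ju+\Big(aS_0u+\sum_{j\ge1}(a-S_{j-3}a)\,\Delta_ju\Big).$$
The $j$-th term of the first sum has frequencies between $2^{j-2}$ and $2^{j+2}$. By Plancherel's theorem, the $\mathcal H$ norm of that sum is at most $C\|a\|_{L^\infty}\|u\|$.

For $n=0,1$, we have
$$\|\nabla^n(a-S_{j-3}a)\|_{L^\infty}\le C2^{(n-1)j}\|a\|_{W^{1,\infty}},\qquad\|\nabla^n\Delta_ju\|_{L^\infty}\le C2^{(n-q/2)j}[u]_{q/2}.$$
The expression in parentheses therefore has $W^{1,\infty}$ norm at most $C|z|(1+|z|^{q/2})\|g\|$. Both parts are linear in $g$. Integrating them against $\kappa$ defines $L_t'$ and $L''_t$. ∎

### A.2. Fluctuations of the comparison processes

**Lemma A.2.** *The processes $\xi^N$ converge in law in $D([0,T];\mathcal H)$ to a continuous centered Gaussian process with the covariance stated in Section 1.2.*

*Proof.* The variable $\xi_t^N$ is a centered, normalized sum of independent copies of $\Phi(Y_1(t))$, which is square-integrable by (1.2). The central limit theorem in Hilbert space gives convergence of the finite-dimensional distributions.

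For tightness, write $\Phi(Y_i(t))=\Phi(Y_i(0))+W_i(t)+M_i(t)$, where $M_i$ is the compensated sum of the jumps. The centered, normalized sum of each term is tight at fixed times.

The number $n_i$ of jumps is dominated by a Poisson variable. By (1.2) and (2.3),
$$\|W_i(t)-W_i(s)\|\le C(1+n_i)|t-s|^{q/2}.$$
For every $k\ge2$, the Marcinkiewicz–Zygmund inequality bounds the $k$-th moment of an increment of the centered, normalized sum by $C_k|t-s|^{kq/2}$. Kolmogorov's criterion gives tightness in $C([0,T];\mathcal H)$.

The trace of the predictable quadratic variation of $N^{-1/2}\sum_iM_i$ is Lipschitz in time, with constant $C\mathcal M_{q+1}(\kappa)$. Aldous's criterion [JM86] gives tightness. Different labels do not jump simultaneously, and the largest jump of $M_1$ is square-integrable. The largest jump of the normalized sum thus tends to zero in probability, so its limits are continuous. ∎

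### A.3. The backward equation

Assume $d+q>2$. Since $L_t$ need not be bounded on $\mathcal H$, we use the weaker seminorm
$$\|\psi\|_*=[\psi]_{q/2}+\|\nabla\psi\|_{L^{\bar p}+L^\infty},\qquad\bar p=\frac{2d}{2-q}.$$
The Sobolev inequality gives $\|\nabla g\|_{L^{\bar p}}\le C\|g\|$, and $p_c$ is the exponent conjugate to $\bar p/2$. Hence
$$\|g\|_*\le C\|g\|,\qquad\|\nabla\psi\|_{L^2(\rho_t)}\le C\|\psi\|_*.\tag{A.1}$$
Let $\mathsf x_{s,t}$ be the flow of $v$. We define $P_{s,t}\varphi=\psi_s$ by
$$\psi_s=\varphi\circ\mathsf x_{s,t}+\int_s^t(L_u\psi_u)\circ\mathsf x_{s,u}\,du.\tag{A.2}$$
Time integrals are taken pointwise in $x$. Minkowski's inequality applies to them, since each seminorm used here is a supremum of pairings with compactly supported measures.

**Lemma A.3.** *If $\|\varphi\|_*<\infty$, then (A.2) has a unique solution with bounded seminorm, and $\|P_{s,t}\varphi\|_*\le C\|\varphi\|_*$.*

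*If $\varphi\in C_c^\infty$, then $P_{s,t}\varphi(x)$ is bounded and Lipschitz in $(s,t,x)$, and it solves the backward equation a.e. Moreover, there are $\psi^\varepsilon$, bounded in $C_b^1([0,t]\times\mathbb R^d)$, with $\psi^\varepsilon_t=\varphi$ and $\psi^\varepsilon_s\to P_{s,t}\varphi$ uniformly. The functions $h_s^\varepsilon=(\partial_s+\mathcal L_s)\psi_s^\varepsilon$ are bounded in $W^{1,\infty}$, and*
$$\int_0^t\big(\|h_s^\varepsilon\|_{L^\infty}+\|\nabla h_s^\varepsilon\|_{L^2(\rho_s)}\big)\,ds\longrightarrow0 .$$

*Proof.* The flow is uniformly bi-Lipschitz, so composition with it is bounded for $\|\cdot\|_*$ and on $W^{1,\infty}$. By the product rule and (2.3),
$$\|a_u(\cdot,z)\,\mathsf d_z\psi\|_{L^\infty}+\|a_u(\cdot,z)\,\mathsf d_z\psi\|_*\le C|z|(1+|z|^{q/2})\|\psi\|_* .$$
Thus $L_u$ is bounded for $\|\cdot\|_*$. It is also bounded on $L^\infty$ and $W^{1,\infty}$, and it annihilates constants. Picard iteration and Gronwall's inequality give existence, uniqueness, and the spatial bounds. For $\varphi\in C_c^\infty$, boundedness of $v$ and (A.2) give the Lipschitz bounds in time. Differentiating along characteristics gives the backward equation a.e.

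Next, $|D^2K|\le C|x|^{q-2}\in L^{p_*}+L^\infty$ and $\rho\in C([0,T];L^1\cap L^p)$. Hence $\nabla v$ is continuous, and the flow is $C^1$.

Let $a^\varepsilon_s(\cdot,z)$ be the spatial mollification of $a_s(\cdot,z)$ at scale $\varepsilon$. Let $\psi^\varepsilon$ solve (A.2) with this rate. The functions $a^\varepsilon$ and $\nabla_xa^\varepsilon$ are continuous in $(s,x)$ and bounded by $C|z|$. Picard iteration therefore shows that $\psi^\varepsilon$ and $\nabla\psi^\varepsilon$ are continuous and uniformly bounded. The same holds for $\partial_s\psi^\varepsilon$, by differentiating (A.2).

Since $|a^\varepsilon-a|\le C\varepsilon|z|$, Gronwall's inequality gives $\|\psi_s^\varepsilon-P_{s,t}\varphi\|_{L^\infty}\le C_\varphi\varepsilon$. Finally,
$$h_s^\varepsilon=\int(a_s^\varepsilon-a_s)\,\mathsf d_z\psi_s^\varepsilon\,\kappa\,dz,$$
so that
$$|h_s^\varepsilon|\le C_\varphi\varepsilon,\qquad|\nabla h_s^\varepsilon|\le C_\varphi\varepsilon+C_\varphi\int|\nabla_xa_s^\varepsilon-\nabla_xa_s|\,\kappa\,dz .$$
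The last integrand is bounded by $C|z|\kappa$ and tends to zero for a.e. $(x,z)$. Since $\rho_s$ has a density, dominated convergence completes the proof. ∎
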